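# Fair, Balanced Hierarchical Clustering Against the Fair Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for fair, low-cost hierarchical clustering have so far been measured against the best unconstrained hierarchy. The guarantee of Knittel et al. [2023b] loses a factor linear in the number of children of a split, and its fairness error compounds with depth. We determine how much of each loss is necessary when the tree has prescribed fan-out $k$ and constant depth $D$, and the benchmark is the best exactly fair, perfectly balanced hierarchy of that shape.

With $\lambda$ colors, the best approximation ratio for one exact split is $k^{1-1/\lambda}$, up to a $k^{o(1)}$ factor and an additive $O(\log n)$. At depth $D\ge2$, an $O(\log n)$-approximation is possible if about a $(\log^{(D-1)}k)^{-1/\lambda}$ fraction of the points may be misplaced. Slightly below this fraction, even a ratio almost linear in $k$ is NP-hard. With one color, our splitting algorithm gives a Karmarkar–Karp theorem for graphs: it finds $k+O(\log^2k)$ clusters of size at most $n/k$ whose cut is within $O(\log n)$ of the best partition into $k$ equal clusters.

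## 1 Introduction

A hierarchical clustering describes a data set at several resolutions, and its shape is often fixed in advance. A news archive, for instance, may offer $k$ sections with $k$ subsections each. Its designer wants similar articles kept together, sections of equal size, and each political leaning represented proportionally in every section. These are the goals of low *cost* [Dasgupta, 2016], *balance*, and *group fairness* [Chierichetti et al., 2017].

Ahmadian et al. [2020] gave the first fair approximation for cost, with a polynomial ratio. Knittel et al. [2023a] reduced the ratio to $n^\delta\,\mathrm{polylog}\,n$ by relaxing fairness, and Knittel et al. [2023b] made it polylogarithmic. The last algorithm splits a cluster into $h$ balanced parts, folds these into fair children, and recurses. Its bound grows linearly with $h$, and its fairness error grows at every level. It is compared with the unconstrained optimum, and its authors remark that they do not know how to characterize the fair one. We ask whether these losses persist when an algorithm only has to compete with a fair hierarchy of the same shape.

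Even one split with one color is a classical problem. The minimum cut into $k$ equal parts has no finite approximation unless P = NP [Andreev and Räcke, 2006], so known algorithms enlarge the parts. Krauthgamer et al. [2009] double them. Feldmann and Foschini [2015] obtain ratio $O(\log n)$ with parts larger by $1+\epsilon$, in time exponential in $1/\epsilon$. Feldmann [2013] rules out time polynomial in $1/\epsilon$. Amir et al. [2014] handle several balance constraints with constant-factor violations. For hierarchies of depth $D$, Hajiaghayi et al. [2014] and Räcke and Stotz [2016] obtain ratio $O(\log n)$ with bottom clusters about $D$ times too large and no fairness constraint.

### 1.1 Our Contributions

Call a hierarchy *perfect* if it is exactly fair and perfectly balanced. The *defect* of a hierarchy is the fraction of the data that must be moved to make it perfect.

**Theorem 1 (High-Level).** *Fix the number of colors $\lambda$ and the depth $D$.*

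1. *In polynomial time, any graph can be split into $k+O(\log^2k)$ clusters of at most $n/k$ points, cutting $O(\log n)$ times the weight cut by the best split into $k$ equal clusters.*
2. *The cheapest perfect $k$-way split can be approximated within $O(\log n+k^{1-1/\lambda}\log^{2/\lambda}k)$ with no violation of any constraint. For $\lambda\ge2$ and $\delta>0$, ratio $k^{1-1/\lambda-\delta}$ is NP-hard.*
3. *Let $D\ge2$, and let $L$ be the logarithm of $k$ iterated $D-1$ times. Ratio $O(\log n)$ is achievable with defect $O((\log^2L/L)^{1/\lambda})$. For some constant $\kappa>0$, achieving defect $\kappa L^{-1/\lambda}$ is NP-hard even with ratio $\kappa kL^{-1/\lambda}$.*

Thus a few spare clusters remove the barrier to exact capacities in graph partitioning. Fairness, however, is polynomially harder than balance: a second color raises the ratio from polylogarithmic to about $\sqrt k$. Errors also compound with depth for every efficient algorithm, at the rate of one logarithm per level.

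Our algorithms begin by paying a factor of two to cut a Räcke tree into blocks that each fit inside one cluster. Extra cuts cannot spoil the optimal packing, and they make the remaining choices in different blocks independent. Choices of cuts can then be rounded together with choices of bin patterns.

The grouping in this rounding is that of Karmarkar and Karp [1982]. Rounding vectors to types follows work on vector packing [Chekuri and Khanna, 2004; Bansal et al., 2016]. Cutting a Räcke tree and then packing its pieces follows Feldmann and Foschini [2015]. The top level of our deep lower bound adapts the 4-Partition reduction of Garey and Johnson [1979], which Woeginger [1997] used in gap form.

## 2 Preliminaries

Throughout, $\lambda$ and $D$ are constants, and hidden constants may depend on them. The fan-out $k\ge2$ is part of the input. Logarithms are binary, $\|\cdot\|$ is the $\ell_1$ norm, and $x_+=\max(x,0)$. Put $L=\log^{(D-1)}k$, so that $L=k$ when $D=1$. If this value is undefined or below $2$, put $L=2$.

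### 2.1 The Vanilla Problem

The input is a graph $G=(V,E,w)$ on $n$ points with nonnegative similarities. A **$(k,D)$-hierarchy** $T$ gives each point an address in $[k]^D$. A *level-$i$ cluster* is the possibly empty set of points with a given prefix of length $i$. Let $n_T(e)$ be the size of the smallest cluster containing both ends of $e$. Dasgupta's cost is
$$\mathrm{cost}(T)=\sum_{e\in E}w(e)\,n_T(e).$$

Let $\mathrm{cut}_i(T)$ be the weight of the edges between different level-$i$ clusters. Given numbers $c_1,\dots,c_D\ge0$, define $\mathrm{price}(T)=\sum_ic_i\,\mathrm{cut}_i(T)$. This is the objective of hierarchical graph partitioning.

### 2.2 Fairness and Balance Constraints

The points are partitioned into colors $V_1,\dots,V_\lambda$ of sizes $n_\ell$, each divisible by $k^D$. A point of color $\ell$ has *mass* $\mu(v)=1/(\lambda n_\ell)$. Hence $\mu(V)=1$, and a rare color counts as much as a common one.

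**Definition 1.** A hierarchy is **perfect** if every level-$D$ cluster has exactly $n_\ell/k^D$ points of each color $\ell$. The **defect** of $T$ is
$$\mathrm{def}(T)=\sum_{C\text{ at level }D}\ \sum_{\ell}\Big(\mu(C\cap V_\ell)-\frac1{\lambda k^D}\Big)_+.$$

The defect is the least mass that must change address to make $T$ perfect. It also equals half the sum of the corresponding absolute deviations. By Markov's inequality, defect $\theta$ implies that on every level all but an $O(\sqrt\theta)$ fraction of the clusters have every color count within a factor $1\pm\sqrt\theta$ of its target.

All approximation ratios are relative to the best perfect hierarchy for the objective in question. We write $T^*$ for a perfect hierarchy of minimum price.

### 2.3 Trees and Blocks

We use three standard facts.

**Fact 1** [Räcke, 2008; Williamson and Shmoys, 2011, §15.2–15.3]. One can compute in polynomial time a distribution over polynomially many weighted trees $H$ on the vertex set $V$ with the following property. Every cut weighs at least as much in each $H$ as in $G$, and in expectation at most $O(\log n)$ times as much.

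**Fact 2** [Grötschel et al., 1988]. A feasible, bounded linear program with polynomially many constraints can be solved in polynomial time, with polynomial support, if its dual can be separated in polynomial time.

**Fact 3.** Suppose each of several *agents* holds a distribution over an explicit list of priced options. Call an agent *undecided* if it uses more than one option. While preserving any $q$ linear functions and not raising the expected price, we can in polynomial time leave at most $q$ agents undecided.

Fact 3 holds because a basic optimal solution has at most $q$ more nonzero variables than there are agents.

Fix a tree $H$ from Fact 1. Delete a minimum-weight set of edges so that each remaining component has at most $n_\ell/k$ points of every color $\ell$. We call these components **blocks**.

**Definition 2.** A **cutting** is a chain $F_1\subseteq\dots\subseteq F_D$ of sets of edges inside blocks. Its price is $\sum_ic_iw_H(F_i)$. Its *level-$i$ pieces* are the components of the blocks after $F_i$ is deleted. It is *admissible* if each level-$i$ piece has at most $n_\ell/k^i$ points of each color $\ell$. A hierarchy *respects* it if each level-$i$ piece lies within a level-$i$ cluster.

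The hierarchy $T^*$ induces an admissible cutting that it respects, in which $F_i$ consists of the block edges that it cuts at level $i$. Call a cutting *cheap* if its price is at most the price of this one.

**Lemma 1.** *The blocks can be found in polynomial time. Suppose that for each $H$ we have a hierarchy respecting a cheap cutting. Then the best of these has price $O(\log n)\cdot\mathrm{price}(T^*)$. For $D=1$ this also holds for partitions into any number of clusters.*

## 3 Main Algorithm

We state the results here and prove them in Appendix B. The first concerns a single split.

**Theorem 2.** *Let $D=1$ and $\epsilon\in(0,1]$. In polynomial time one can partition $V$ into $k+O(\epsilon^{1-\lambda}\log^2k)$ clusters such that:*

1. *each cluster has at most $(1+\epsilon)n_\ell/k$ points of each color $\ell$;*
2. *the cut weight is $O(\log n)$ times that of the best perfect split.*

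*For $\lambda=1$, there are $k+O(\log^2k)$ clusters and each has at most $n/k$ points.*

At a slightly higher cut weight, we match the bin packing bound of Hoberg and Rothvoss [2017]. Alternatively, we can remove all violations.

**Corollary 1.** *For $\lambda=1$, an algorithm with expected polynomial running time finds $k+O(\log k)$ clusters of at most $n/k$ points, with cut ratio $O(\log n\log k)$.*

**Corollary 2.** *In polynomial time one can find a perfect $(k,1)$-hierarchy whose cut weight is at most $O(\log n)$ times the optimum plus $O((\log^2k/k)^{1/\lambda})\,w(E)$. It is an $O(\log n+k^{1-1/\lambda}\log^{2/\lambda}k)$-approximation for cost.*

The next theorem covers every constant depth.

**Theorem 3.** *For any $c_1,\dots,c_D\ge0$, one can find in polynomial time a $(k,D)$-hierarchy $T$ such that:*

1. *$\mathrm{price}(T)=O(\log n)\cdot\mathrm{price}(T^*)$;*
2. *$\mathrm{def}(T)=O((\log^2L/L)^{1/\lambda})$;*
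3. *every level-$i$ cluster has $O(n/k^i)$ points.*

*For a suitable choice of the $c_i$, $T$ is an $O(\log n)$-approximation for cost.*

### 3.1 Splitting the Root

Let $D=1$ and $c_1=1$. A set $P$ has the vector $s(P)=(k\mu(P\cap V_\ell))_\ell$, so a perfect cluster has vector $\mathbf1/\lambda$, of norm $1$. Let $S$ be the set of nonzero vectors $s(P)\le\mathbf1/\lambda$. Then $|S|\le(n+1)^\lambda$.

The agents are the blocks and $k$ *bins*. An option of a block is a cutting of it, which supplies pieces. An option of a bin is a multiset of vectors from $S$, called *slots*, with sum $\mathbf1/\lambda$. It has price zero. All options of one agent have the same total norm, which we call the agent's *weight*. Each weight is at most $1$, and the weights sum to $2k$.

Divide the directions $s/\|s\|$ into $O(\epsilon^{1-\lambda})$ *classes*, within each of which every coordinate varies by at most $\epsilon/\lambda$. Then divide each class into *groups*. The vectors of norm at most $1/k$ form one *small* group. For $\sigma=1,\frac12,\frac14,\dots$, the other vectors with norm in $(\sigma/2,\sigma]$ form a *large* group of scale $\sigma$. There are $N=O(\epsilon^{1-\lambda}\log k)$ groups.

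> **Algorithm 1: PackRoot**
>
> 1. Choose a distribution for each agent so that, for every $s\in S$, the expected numbers of pieces and of slots with vector $s$ agree. Minimize the expected price.
> 2. While the undecided agents have total weight $W\ge8N$, do the following, counting only their pieces and slots.
>    - Scan each large group by norm and divide it greedily into maximal intervals of expected total norm at most $16$. A norm value that alone exceeds this bound is its own interval.
>    - Apply Fact 3. Separately for pieces and slots, preserve the expected count in each interval and the expected total norm in each small group.
> 3. Set aside the undecided blocks, uncut. Give the undecided bins no slots.
> 4. In each large group, set aside the fewest largest pieces needed so that the rest can be matched to slots of at least their norm. In each small group, fill each bin greedily up to the total norm of its slots from that group, and set aside what remains.
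> 5. Pack everything set aside into new bins of capacity $\mathbf1/\lambda$ by first fit.

**Lemma 2.** *Steps 1–3 take polynomial time and produce a cheap cutting. There are numbers $W_g\ge0$ with $\sum_gW_g\le8N$ such that the pieces and slots entering Step 4 satisfy the following.*

1. *In a large group $g$ of scale $\sigma$, for every $t$, pieces of norm at least $t$ outnumber slots of norm at least $t$ by at most $(64\log(2k)+2W_g)/\sigma$.*
2. *In a small group $g$, the total norm of the pieces exceeds that of the slots by at most $W_g$.*

Blocks are what make this work. No agent weighs more than one bin, so each round halves the undecided weight.

**Lemma 3.** *Step 5 opens $O(N\log k)$ bins. Each original bin receives total norm at most $1$, and at most $(1+\epsilon)n_\ell/k$ points of each color $\ell$.*

### 3.2 Packing Deeper Levels

Now let $D\ge2$. Two pieces with equal color counts are no longer interchangeable, because they may break into different subpieces. We therefore describe a piece by the distribution of the types of its subpieces. The number of types grows by one exponential per level, which is the source of the iterated logarithm.

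Let $\epsilon$ be a power of two within a factor $2$ of $A(\log^2L/L)^{1/\lambda}$, for a large constant $A$. We assume that $L$ exceeds a large constant, so that $1/L\le\epsilon\le1/4$. Otherwise we take $\epsilon=1/4$. In that case there are only constantly many types below, and the defect bound is trivial.

**Profiles.** We define sets of types $\mathcal T_i$ from the bottom up, and write $m_i=|\mathcal T_{i+1}|$. Points are regarded as level-$(D+1)$ pieces whose types are their colors. For a union $X$ of level-$(i+1)$ pieces, the *profile* $p_i(X)\in\mathbb R^{m_i}$ records, for each type, $k^i$ times the mass of the pieces of that type in $X$. Thus $\|p_i(X)\|=k^i\mu(X)$. We call this the *norm* of $X$ at level $i$.

**Types.** For $1\le i\le D$, let $\eta_i$ be the largest power of two that is at most $\epsilon^2/m_i$.

- A *direction* is a probability vector in $\mathbb R^{m_i}$ whose entries are multiples of $\eta_i/\epsilon$. Every probability vector is within $\epsilon$ of a direction.
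- A *size* is a number in $[\epsilon\eta_i,1]$ of the form $j2^{-r}$, for integers $r$ and $1/\epsilon\le j<2/\epsilon$.

A type $t\in\mathcal T_i$ has a size $\sigma_t$ and a direction $d_t$. There is one *large* type for each size and direction. There is also one *small* type for each direction, with $\sigma_t=\eta_i$.

Let $P$ be a level-$i$ piece of norm $a\le1$. If $a\ge\epsilon\eta_i$, it receives a large type whose size is the largest one not exceeding $a$, so $\sigma_t\le a\le(1+\epsilon)\sigma_t$. Otherwise it receives a small type. A typing is *valid* if $\|p_i(P)/a-d_t\|\le2\epsilon$ for every piece.

**Potentials.** A *level-$i$ pattern* is a vector $y\in\mathbb Z_{\ge0}^{\mathcal T_i}$ with $\sum_t\sigma_ty_t\le1$. It has $y_t$ slots of type $t$, and its profile is $\pi(y)=\sum_ty_t\sigma_td_t$. Define
$$\Phi_D(b)=\sum_\ell(b_\ell-1/\lambda)_+,\qquad 
\Phi_{i-1}(b)=\min\Big\{\sum_{t\in\mathcal T_i}(b_t-\sigma_t\mathbb Ey_t)_++\mathbb E\,\Phi_i(\pi(y))\Big\},$$
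where the minimum is over distributions of level-$i$ patterns. The value $\Phi_i(b)$ estimates the defect below a cluster with profile $b$. Directly from the definition, $\Phi_i\ge0$, $\Phi_i(0)=0$, and
$$\Phi_i(b')\le\Phi_i(b)+\|(b'-b)_+\|.\tag{1}$$

> **Algorithm 2: PackHierarchy**
>
> 1. For each block, choose a distribution over admissible cuttings, typed by the rule of Lemma 7. Minimize the expected price subject to $\Phi_0(\mathbb Ep_0(V))\le6D\epsilon$.
> 2. Apply Fact 3, preserving $\mathbb Ep_0(V)$. Each undecided block takes the cheapest option it uses.
> 3. For $i=1,\dots,D$, split each level-$(i-1)$ cluster $X$ as follows.
>    - Take an optimal distribution for $\Phi_{i-1}(p_{i-1}(X))$ supported on at most $m_{i-1}+2$ patterns. Give pattern $y$ to $\lfloor k\Pr[y]\rfloor$ children, and the empty pattern to the rest.
>    - Fill each slot of type $t$ with pieces of that type until their norm reaches $\sigma_t$ or none remain.
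>    - Put each leftover piece into the currently lightest child.

**Lemma 4.** *We have $m_0\le\sqrt k$, and $m_i\le\log k/\log\log k$ for $i\ge1$.*

The next two lemmas show that the potential is small for a perfect hierarchy and barely grows as we descend.

**Lemma 5.** *If a perfect hierarchy respects a validly typed cutting, then each of its level-$i$ clusters $X$ has $\Phi_i(p_i(X))\le6(D-i)\epsilon$.*

**Lemma 6.** *In Step 3, every level-$i$ cluster has norm at most $i+1$. The children $Y_1,\dots,Y_k$ of $X$ satisfy*
$$\frac1k\sum_j\Phi_i(p_i(Y_j))\le\Phi_{i-1}(p_{i-1}(X))+4\epsilon+\frac{m_{i-1}+2}k.$$

Tracking exact profiles in Step 1 would take quasi-polynomial time, so we compute types from rounded profiles.

**Lemma 7.** *There is a rule giving each admissible cutting a valid typing under which Algorithm 2 runs in polynomial time.*

## 4 Lower Bounds

**Theorem 4.** *For $D=1$, let $\theta=k^{-1/\lambda-\delta}$ for any constant $\delta>0$. For $D\ge2$, let $\theta=\kappa L^{-1/\lambda}$ for a small enough constant $\kappa>0$. Unless P = NP, no polynomial-time algorithm achieves, for all large $k$, defect at most $\theta$ together with either ratio $\theta k$ for cost or ratio $2^n$ for price.*

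Since a perfect hierarchy has defect zero, the exponent in Corollary 2 is optimal.

The proof passes through pure packing problems. A *rigid instance* has equally large colors and $D$ nested partitions of $V$ into *gadgets*, where each level-$i$ gadget has $\Theta(n/k^i)$ points. A hierarchy respects the gadgets if each level-$i$ gadget lies in a level-$i$ cluster. We say that *gap $\Delta$ is hard* if it is NP-hard to distinguish the following two cases:

- some perfect hierarchy respects the gadgets;
- every hierarchy that respects them has defect at least $\Delta$.

**Lemma 8.** *If gap $\Delta$ is hard, then the conclusion of Theorem 4 holds with $\theta$ a small enough constant multiple of $\Delta$.*

**Lemma 9.** *For $D=1$ and every $\delta>0$, gap $k^{-1/\lambda-\delta}$ is hard.*

Here we take many copies of a small hard instance. Progression-free tags keep the copies apart while using almost the least possible numerical precision.

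**Lemma 10.** *For $D\ge2$, some gap $\Omega(L^{-1/\lambda})$ is hard.*

Here we use pairs of gadgets that fit only with each other. An error-correcting code turns $M$ such pairs into $2^{\Omega(M)}$ pairs one level higher, while the penalty for a mismatch drops by only a constant factor. So $\Theta(L)$ pairs at the bottom suffice to encode a hard instance of size $k$ at the top.

## A Limitations

The depth and the number of colors are constant, and the shape of the tree is prescribed. Our results therefore do not replace those of Knittel et al. [2023b] for deep trees whose shape the algorithm chooses.

For $D\ge2$, our fairness guarantee is an average over clusters. A few clusters may be very unfair, and we do not determine the best ratio at defect zero. The upper and lower bounds on the defect differ by a factor $O(\log^{2/\lambda}L)$ at these depths.

The algorithms use the ellipsoid method and large dynamic programs. We have not implemented them.

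## B Proofs

**Proof of Lemma 1.** Root $H$. The blocks are found by a dynamic program whose state is the vector of color counts of the component containing the current vertex.

Let $F$ be the set of edges deleted to form the blocks, and let a superscript $H$ denote weights in $H$. The edges cut by $T^*$ at any level are a feasible choice for $F$. So $w_H(F)\le\mathrm{cut}^H_i(T^*)$ for all $i$. A hierarchy $T$ that respects a cheap cutting cuts only edges of $F\cup F_i$ at level $i$. By Fact 1,
$$\mathrm{price}(T)\le\mathrm{price}^H(T)\le2\,\mathrm{price}^H(T^*),$$
since price is a nonnegative combination of cuts. For the same reason, some $H$ has $\mathrm{price}^H(T^*)=O(\log n)\cdot\mathrm{price}(T^*)$. The number of clusters of $T$ played no role. ∎

**Proof of Lemma 2.** The program in Step 1 has one constraint per agent and one per $s\in S$. The hierarchy $T^*$ gives a feasible solution, in which each bin's slots are the vectors of the pieces in one cluster.

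To separate the dual, we are given a value for each $s\in S$ and must minimize, over one agent's options, the price plus the total value of the vectors. For a block, this is a tree dynamic program over color counts. For a bin, it is a knapsack dynamic program over $S$. So Fact 2 applies. Steps 2 and 3 never raise the expected price, so the final cutting is cheap.

In a round of Step 2, any two consecutive intervals of a group carry expected norm more than $16$. Hence there are at most $W/8+N$ intervals and small groups. We preserve at most $W/4+2N\le W/2$ linear functions, so at most $W/2$ agents remain undecided. Each weighs at most $1$. Thus $W$ at least halves, and there are at most $\log(2k)$ rounds.

Fix a large group of scale $\sigma$ and a threshold $t$. Consider the expected number of pieces of norm at least $t$ minus the expected number of such slots, over all agents. This difference starts at zero. In a round, only an interval containing norms on both sides of $t$ can change it. Such an interval is not a single norm value. So the undecided agents place at most $32/\sigma$ pieces and at most $32/\sigma$ slots in it, in expectation. Both totals are preserved, and therefore the difference changes by at most $64/\sigma$.

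Let $W_g$ be the expected norm of the slots in group $g$ that belong to bins still undecided after Step 2. Then $\sum_gW_g\le8N$. Step 3 removes pieces, which only helps. From a large group it removes at most $2W_g/\sigma$ expected slots. This proves the first claim. In a small group the two expected norms stay equal until Step 3, which proves the second. ∎

**Proof of Lemma 3.** In a large group $g$, let $b$ be the bound in Lemma 2, rounded up. If the $(b+j)$-th largest piece has norm $t$, then at least $j$ slots have norm at least $t$. So it suffices to set aside the $b$ largest pieces. Their total norm is at most $b\sigma=O(\log k+W_g)$.

In a small group, if any piece remains, then each bin has less than $1/k$ unused room for that group. The remainder therefore has norm at most $W_g+1$.

Including the undecided blocks, the total norm set aside is $O(N\log k)$. Each piece fits in an empty bin. Any two first-fit bins together exceed $1/\lambda$ in some coordinate. So $O(N\log k)$ bins are opened.

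Now fix an original bin, a color $\ell$ and a class. Suppose that the $\ell$-th coordinates of directions in the class lie in $[a,a+\epsilon/\lambda]$, and that the bin's slots in this class have total norm $z$. Its pieces in this class have total norm at most $z$. They contribute at most $(a+\epsilon/\lambda)z$ to coordinate $\ell$, while the slots contribute at least $az$. Summing over classes, the bin has norm at most $1$ and $\ell$-th coordinate at most $(1+\epsilon)/\lambda$. ∎

**Proof of Theorem 2.** Combine Lemmas 1–3. For $\lambda=1$, there is only one class, and norm at most $1$ means at most $n/k$ points. ∎

**Proof of Corollary 1.** We use the following theorem of Hoberg and Rothvoss [2017]. Suppose the configuration LP of a bin packing instance, in which a pattern may repeat an item, has value $z$. Then a packing into $z+O(\log z)$ bins can be found in expected polynomial time.

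Let $r=\lceil\log k\rceil$. Apply Theorem 2 to $r$ disjoint copies of $G$, with $rk$ in place of $k$. We obtain $rk+O(\log^2k)$ clusters of at most $n/k$ points. Their cut is $O(r\log n)$ times the optimum for $G$.

Call two points of $V$ equivalent if they share a cluster in every copy. The weight between equivalence classes is at most the cut just obtained. Each cluster is a union of copies of classes, so it is a pattern for packing the classes into bins of size $n/k$. Taking each of these patterns with coefficient $1/r$ covers every class once, at value $k+O(\log k)$. Now apply the quoted theorem. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $\epsilon=\min\{1,(\log^2k/k)^{1/\lambda}\}$, which gives $k+O(\epsilon k)$ clusters. Keep the $k$ clusters of largest internal weight and dissolve the others. The dissolved clusters have internal weight $O(\epsilon)w(E)$.

From each kept cluster, remove the surplus points of each color, choosing those of smallest weighted degree. They form at most an $\epsilon$ fraction of that color in that cluster. So the removed points have total degree at most $2\epsilon w(E)$. The loose points now fill the vacancies exactly, color by color. This adds $O(\epsilon)w(E)$ to the cut.

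A perfect $(k,1)$-hierarchy costs $(n/k)w(E)+(n-n/k)\,\mathrm{cut}_1$. The ratio for cost is therefore $O(\log n+\epsilon k)$. ∎

**Proof of Lemma 4.** Level $i$ has $(O(1/\epsilon))^{m_i-1}$ directions and $O(\epsilon^{-1}\log(m_i/\epsilon))$ sizes. Since $m_D=\lambda$,
$$m_{D-1}=O(\epsilon^{-\lambda}\log(1/\epsilon))=O\Big(\frac{L}{A^\lambda\log L}\Big),\qquad m_{i-1}\le2^{O(m_i\log L)}.$$
For large $A$, this gives $m_{D-1}\le L/\log L$ and $m_{D-2}\le2^{L/2}=(\log^{(D-2)}k)^{1/2}$.

Suppose that $1\le i\le D-2$ and $m_i\le\sqrt x$, where $x=\log^{(i)}k\ge2^L$. Then $m_{i-1}\le2^{O(\sqrt x\log L)}\le2^{x/2}$. By induction, $m_i\le(\log^{(i)}k)^{1/2}$ for all $i\le D-2$, and both claims follow. ∎

**Proof of Lemma 5.** For $i=D$, the profile is $\mathbf1/\lambda$ and the potential is zero. Assume the claim at level $i$. Let $X$ be a level-$(i-1)$ cluster, and write $\eta=\eta_i$.

We construct a random pattern $y$. Choose a uniformly random child $Y$ of $X$, which has norm $1$. Create one slot for each large piece of $Y$, of that piece's type. If the small pieces of $Y$ have total norm $z$, create $\lfloor z/\eta\rfloor$ more slots. Each of these independently takes the type of a small piece of $Y$, drawn with probability proportional to its norm. The slot sizes sum to at most $1$.

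The coordinate $p_{i-1}(X)_t$ is the expected total norm of the type-$t$ pieces of $Y$. Rounding the large sizes loses at most $\epsilon$ in total, and the floor loses at most $\eta$. Hence
$$\sum_t\big(p_{i-1}(X)_t-\sigma_t\mathbb Ey_t\big)_+\le\epsilon+\eta.$$

Condition on $Y$. The same losses, together with validity, put the mean of $\pi(y)$ within $3\epsilon+\eta$ of $p_i(Y)$. There are at most $1/\eta$ random slots, each contributing a vector of Euclidean length at most $\eta$. So the coordinate variances of $\pi(y)$ sum to at most $\eta$. By Cauchy–Schwarz, its expected $\ell_1$ distance from its mean is at most $\sqrt{m_i\eta}\le\epsilon$.

By (1) and induction, $\mathbb E\Phi_i(\pi(y))\le6(D-i)\epsilon+4\epsilon+\eta$. Adding the two bounds and using $2\eta\le\epsilon$ completes the induction. ∎

**Proof of Lemma 6.** A slot of type $t$ receives norm $a\le(1+\epsilon)\sigma_t$. Indeed, a large slot takes at most one piece, and a small piece has norm below $\epsilon\eta_i$. So each child has norm at most $1+\epsilon$ after its slots are filled. By induction $X$ has norm at most $i$, so the lightest child always has norm at most $i$. Pieces have norm at most $1$, which proves the first claim.

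Let $b=p_{i-1}(X)$. Let $y^j$ be the pattern of $Y_j$, and let $\bar y$ be the average of these patterns. The floors replace probability at most $(m_{i-1}+2)/k$ by the empty pattern. Therefore
$$\sum_t(b_t-\sigma_t\bar y_t)_++\frac1k\sum_j\Phi_i(\pi(y^j))\le\Phi_{i-1}(b)+\frac{m_{i-1}+2}k.\tag{2}$$
Pieces of type $t$ are left over only if all slots of that type are full. So the leftovers have total norm at most $k\sum_t(b_t-\sigma_t\bar y_t)_+$.

If the contents of a slot have profile $q$ and norm $a$, validity gives $\|q-ad_t\|\le2\epsilon a$. Hence $\|(q-\sigma_td_t)_+\|\le4\epsilon\sigma_t$. By (1), $\Phi_i(p_i(Y_j))$ is at most $\Phi_i(\pi(y^j))+4\epsilon$ plus the norm of the leftovers placed in $Y_j$. Average over $j$ and apply (2). ∎

**Proof of Lemma 7.** *Optimizing over patterns.* For $i\ge1$, every $\pi(y)$ lies in the set $\Lambda_i$ of nonnegative vectors of norm at most $1$ whose entries are multiples of $\epsilon\eta_i^2$. By Lemma 4, $|\Lambda_i|=(m_i/\epsilon)^{O(m_i)}=k^{O(1)}$.

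Given a linear function of $y$, a knapsack dynamic program finds its optimum among the patterns with each possible value of $\pi(y)$. Once $\Phi_i$ is tabulated on $\Lambda_i$, this separates the dual of the linear program defining $\Phi_{i-1}(b)$. We can therefore tabulate $\Phi_D,\dots,\Phi_1$ in turn and carry out Step 3. Carathéodory's theorem, applied to the vectors $(y,\Phi_i(\pi(y)))$, reduces the support to $m_{i-1}+2$ patterns.

*The typing rule.* Any tree can be assembled from its edges by a binary merge tree of depth $O(\log n)$ [Alstrup et al., 2005]. Each node of the merge tree is a connected *fragment* with at most two *boundary* vertices, meaning vertices incident to edges outside it. Fix such a merge tree for each block. One-point blocks are trivial.

Restrict a cutting to a fragment. Call a piece of this restriction *open* if it contains a boundary vertex, and *closed* otherwise. Closed pieces are pieces of the whole cutting, and at most $2D$ pieces of levels $1,\dots,D$ are open. The *state* of the fragment records:

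- the levels at which its boundary vertices share a piece;
- the exact color counts of each open piece;
- for each open level-$i$ piece and each $t\in\mathcal T_{i+1}$, an estimate of the mass of its closed subpieces of type $t$.

When a fragment is formed, process the levels from $D$ to $1$. Add the estimates of pieces that are joined, and add the exact masses of subpieces that have just closed. Then round each nonzero estimate down to a power of $1+\xi$, where $\xi=\Theta(\epsilon/\log n)$. When a piece closes, check admissibility and determine its size from the exact counts. Give it the direction nearest to its normalized estimate, breaking ties in a fixed way.

Each contribution is rounded $O(\log n)$ times. For suitable $\xi$, every estimate is therefore within a factor $1+\epsilon/2$ of the truth. The normalized estimate is then within $\epsilon$ of the normalized profile, so the typing is valid.

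*Optimizing over cuttings.* Nonzero masses lie in $[1/(\lambda n),1]$, so an estimate has $O(\log^2n/\epsilon)$ possible values. By Lemma 4, the number of states is
$$n^{O(1)}(\log n)^{O(\log k/\log\log k)}=n^{O(1)}.$$
The states of two fragments determine the state of their union, together with the types and masses of the pieces that close. So dynamic programming minimizes the price plus any linear function of $p_0(B)$ over the admissible cuttings of a block $B$.

Expanding the definition of $\Phi_0$ makes Step 1 a linear program with polynomially many constraints. Apart from $m_0$ slack variables, its variables correspond to cuttings of blocks and to level-$1$ patterns. The two dynamic programs separate its dual, so Fact 2 applies. ∎

**Proof of Theorem 3.** For $D=1$, apply Theorem 2 with the value of $\epsilon$ used in Corollary 2. Merge each of the $O(\epsilon k)$ extra clusters into the currently lightest of the first $k$. All masses remain $O(1/k)$, the cut does not grow, and the defect is $O(\epsilon)$.

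For $D\ge2$, Lemma 5 shows that the cutting induced by $T^*$ is feasible in Step 1. So Step 2 produces a cheap cutting, and Lemma 1 bounds the price.

At most $m_0$ blocks are undecided in Step 2, each of mass at most $1/k$. By (1), the final cutting has $\Phi_0(p_0(V))\le6D\epsilon+2m_0/k$. The defect is the average of $\Phi_D(p_D(C))$ over the level-$D$ clusters $C$. Lemmas 4 and 6 therefore give $\mathrm{def}(T)=O(\epsilon+k^{-1/2})=O(\epsilon)$. In both cases the bound on cluster sizes follows from $|C|\le\lambda n\mu(C)$.

Finally, take $c_i=n/k^{i-1}-n/k^i$. The quantity $(n/k^D)w(E)+\mathrm{price}(T)$ charges $n/k^j$ per unit weight to an edge whose deepest common cluster is at level $j$. It equals the cost when $T$ is perfect. By the bound on cluster sizes, the cost of our hierarchy is at most a constant times this quantity. ∎

**Proof of Lemma 8.** In a rigid instance every point has mass $1/n$.

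*Price.* Let $Z=2^{n+1}D^2n^2$ and $c_i=Z^{-i}$. Let $w(u,v)$ be the sum of $Z^i$ over the levels $i$ at which $u$ and $v$ share a gadget. A hierarchy that respects the gadgets has price at most $D^2n^2/Z$, while any other has price at least $1$. In the first case of the gap problem, a $2^n$-approximation must therefore respect the gadgets. If its defect is below $\Delta$, it distinguishes the two cases.

*Cost.* Let $w(u,v)$ be the sum of $k^{2i}$ over the same levels. There are $O(n^2/k^i)$ pairs inside level-$i$ gadgets. So a perfect hierarchy that respects the gadgets costs $O(n^3)$. In the first case, the algorithm thus returns a hierarchy $T$ with defect at most $\theta$ and cost $O(\theta kn^3)$. We show that any such $T$ yields a hierarchy of defect $O(\theta)$ that respects the gadgets. This is impossible in the second case when $\theta/\Delta$ is small.

Call a point *thin* if, for some $j$, its level-$j$ cluster has fewer than $n/(2k^j)$ points. Such a cluster lacks more points than it has, and the total shortfall on each level is at most $\theta n$. So at most $D\theta n$ points are thin.

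In each level-$i$ gadget, choose a uniformly random point and copy its $i$-th address digit to the whole gadget. The resulting hierarchy respects the gadgets. The expected number of points whose $i$-th digit changes is
$$\sum_{g}\frac1{|g|}\,\big|\{(u,v)\in g^2:\ u,v\text{ differ in digit }i\}\big|,$$
where $g$ ranges over the level-$i$ gadgets.

Pairs with $u$ thin contribute at most $D\theta n$. Every other pair in the sum pays at least $k^{2i}\cdot n/(2k^{i-1})$ toward $\mathrm{cost}(T)$, so there are $O(\theta n^2/k^i)$ of them. Since $|g|=\Omega(n/k^i)$, they contribute $O(\theta n)$. Hence some outcome moves $O(\theta n)$ points in total and has defect $O(\theta)$. ∎

**Proof of Lemma 9.** Numerical 3-Dimensional Matching is strongly NP-hard [Garey and Johnson, 1979]. After an affine change, its input is three lists of $q$ integers with total zero and absolute values at most $M=\mathrm{poly}(q)$. The question is whether they can be split into $q$ zero-sum triples, each using one entry from each list.

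Let $R=(qM)^C$ for a large constant $C$. Behrend's construction [1946] gives, in time $\mathrm{poly}(R)$, a set $B\subseteq[R]$ of size $R^{1-o(1)}$ in which $x+x'=2x''$ forces $x=x'=x''$. Put $(\tau_1,\tau_2,\tau_3)=(1,1,-2)$ and $(\rho_1,\rho_2,\rho_3)=(1,2,-3)$. For each *tag* $x\in B^\lambda$ and each entry $a$ of list $j$, create an item with vector
$$z=40M\tau_jx+(4M\rho_j+a)e_1\in\mathbb Z^\lambda.$$

Suppose that the vectors of three items sum to zero. Their $a$-terms total at most $3M$ in absolute value, and their $\rho$-terms at most $36M$. So the tag terms, the $\rho$-terms and the $a$-terms each sum to zero separately. The $\rho$-terms force one item from each list, and the tag terms then force equal tags. Hence three vectors sum to zero exactly when they share a tag and form a valid triple.

Let $k=q|B|^\lambda$, and let $Q=O(MR)$ be ten times the largest absolute coordinate of any $z$. Represent each item by a gadget with $Q+z_\ell$ points of color $\ell$. The vectors of all $3k$ items sum to zero, so each color has $3kQ$ points. A union of gadgets has exactly $3Q$ points of each color if and only if it consists of three gadgets whose vectors sum to zero.

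If the matching instance is solvable, solving it for each tag gives a perfect hierarchy. Otherwise each tag yields at most $q-1$ clusters with exact counts. Then at least $k/q$ clusters are off by at least one point, and the defect is at least
$$\frac{k/q}{2n}=\frac1{6\lambda qQ}=\Omega(R^{-1-1/C}).$$
Since $k\ge R^{\lambda-o(1)}$, this is at least $k^{-1/\lambda-\delta}$ for large $C$ and $q$. ∎

**Proof of Lemma 10.** *Codes.* For a power of two $m\ge32$, there are $2^{m/8}$ *codewords* in $\{\pm1\}^m$ such that $\|\omega\pm\omega'\|\ge m/2$ for distinct $\omega,\omega'$. They can be chosen greedily in time $2^{O(m)}$, because by Hoeffding's inequality each choice excludes at most a $2e^{-m/8}$ fraction of the cube.

*Items.* Consider 3-Dimensional Matching with three equally large classes, where each element lies in at least one and at most a constant number of triples. Petrank [1994] proved that it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses a constant fraction of the elements. Add disjoint triples on new elements until the number $k$ of triples is a power of two. In the negative case, every matching still misses $\Omega(k)$ elements.

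Let $m=\Theta(\log k)$ be a power of two with $2^{m/8}\ge3k$, and give each element $e$ its own codeword $\omega_e$. We create $4k$ items, each with a vector consisting of four segments of length $m$.

- A triple $(e_1,e_2,e_3)$ gives one item. It has $-\omega_{e_j}$ in segment $j$ for $j\le3$, and the constant $-63$ in segment $4$.
- An element $e$ of class $j$ gives one item for each triple containing it, and exactly one of these items is *marked*. Each has $\omega_e$ in segment $j$ and zeros in the other two of the first three segments. Segment $4$ is the constant $9\rho_j$, where now $(\rho_1,\rho_2,\rho_3)=(1,2,4)$. For the marked item, add $1$, $1$ or $-2$ to this constant, according as $j=1$, $2$ or $3$.

All entries lie in $[-64,64]$, and the $4k$ vectors sum to zero. Call four items *legal* if they consist of a triple and one item for each of its elements, with all three or none of these marked. Legal quadruples sum to zero.

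Conversely, suppose that the sum of four items has norm below $m/2$. Then segment $4$ sums to zero. The marks contribute at most $8$ in absolute value, so both the marks and the multiples of $9$ sum to zero. Four numbers from $\{-7,1,2,4\}$ sum to zero only if they are distinct. So we have one triple and one item from each class, with all or none marked. The code then forces these elements to be those of the triple. Thus the sum of any illegal quadruple has norm at least $m/2$.

A perfect matching partitions the items into $k$ legal quadruples, by giving the marked items to the matched triples. In any family of disjoint legal quadruples, the marked ones form a matching. So in the negative case such a family misses $\Omega(k)$ items, and it has at most $(1-\Omega(1))k$ members.

*Gadgets.* Put $M_2=4m$. For $2\le i<D$, let $M_{i+1}$ be the least power of two that is at least $\max(32,8\log M_i)$. Then $M_D=\Theta(L)$. For $2\le i\le D$ and $a\in[M_i]$, we define level-$i$ gadget shapes $P^i_{a,+}$ and $P^i_{a,-}$.

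Let $R=\lceil M_D^{1/\lambda}\rceil$, and choose distinct vectors $x_a\in\{1,\dots,R\}^\lambda$. The shape $P^D_{a,\pm}$ has $10R\pm x_{a,\ell}$ points of color $\ell$.

For $i<D$, an integer vector $z\in[-64,64]^{M_{i+1}}$ and a *share* $f\in\{\frac12,\frac14\}$, let $\Gamma_i(z,f)$ consist of
$$\frac{fk}{M_{i+1}}\Big(1\pm\frac{z_a}{64}\Big)\ \text{ copies of }P^{i+1}_{a,\pm},\qquad\text{for each }a\in[M_{i+1}].$$
These numbers are integers when $k$ is large, and they total $2fk$. For $2\le i<D$, set $P^i_{a,\pm}=\Gamma_i(\pm\omega_a,\frac12)$, using distinct codewords $\omega_a$ of length $M_{i+1}$. The level-$1$ gadgets are $\Gamma_1(z,\frac14)$, one for each item vector $z$. We assign share $\frac12$ to level $D$ as well.

Call a collection of level-$i$ gadgets *good* if it is a legal quadruple (for $i=1$) or a pair $P^i_{a,+},P^i_{a,-}$ (for $i\ge2$). A good collection at level $i<D$ splits into $k$ good pairs at level $i+1$. A good pair at level $D$ has $20R$ points of each color. So a perfect matching yields a perfect hierarchy that respects the gadgets.

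In every instance the item vectors sum to zero, so the level-$2$ gadgets can be grouped into $k^2$ good pairs. Hence each color has $20Rk^D$ points, and $n$ is polynomial in $k$. By induction, a level-$i$ gadget of share $f$ has between $0.9fn/k^i$ and $1.1fn/k^i$ points. The instance is therefore rigid.

*The negative case.* Take any hierarchy $T$ that respects the gadgets. For a level-$i$ cluster $X$, define
$$\mathrm{dev}(X)=\frac{k^i}n\sum_{C}\sum_\ell\big||C\cap V_\ell|-20R\big|,$$
where $C$ ranges over the level-$D$ clusters below $X$. For $i<D$, this is the average of $\mathrm{dev}$ over the children of $X$. Also $\mathrm{def}(T)=\mathrm{dev}(V)/2$.

We prove, for $i=D,\dots,1$, that a level-$i$ cluster $X$ that is not good has $\mathrm{dev}(X)=\Omega(1/R)$. Let $f$ be the share of level $i$.

- Suppose $X$ does not contain exactly $1/f$ gadgets. Then its size differs from $n/k^i$ by at least a tenth of that value, so $\mathrm{dev}(X)\ge1/10$.
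- Suppose it contains exactly $1/f$ gadgets and $i=D$. Its deviation vector $\pm x_a\pm x_b$ is a nonzero integer vector, so $\mathrm{dev}(X)\ge1/(20\lambda R)$.
- Suppose it contains exactly $1/f$ gadgets and $i<D$. The sum $z$ of their vectors has $\|z\|\ge M_{i+1}/8$. The cluster contains $(k/M_{i+1})(1\pm fz_a/64)$ copies of $P^{i+1}_{a,\pm}$. A good child uses one copy of each sign, so the number of good children is at most
$$\sum_a\frac k{M_{i+1}}\Big(1-\frac{f|z_a|}{64}\Big)\le(1-2^{-11})k.$$
A constant fraction of the children are not good, and the induction hypothesis applies to them.

In the negative case, a constant fraction of the root's children are not good. Thus $\mathrm{def}(T)=\Omega(1/R)=\Omega(L^{-1/\lambda})$. ∎

**Proofs of Theorems 4 and 1.** Theorem 4 follows from Lemmas 8–10. For $D=1$, apply Lemma 9 with $\delta/2$ to absorb the constant in Lemma 8. Theorem 1 collects Theorem 2, Corollary 2, and Theorems 3 and 4. ∎
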